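\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\dist}{\mathrm{dist}}

\title{Loss Landscapes of Fixed Neural Networks:\\ Universality and the Limits of Analytical Forms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For linear networks, the critical points of the square loss can be written down from singular value decompositions, whatever the data. We ask what remains true for all data once the network is nonlinear. We show that a single ReLU network, with $3n+3$ hidden units and two outputs, has every landscape in $n$ variables. Given any nonnegative coercive smooth function $F$, there are data for which the loss on an entire sublevel set is, after a change of variables, an arbitrarily small perturbation of $F$ plus a sum of squares. The width does not depend on $F$ or on the accuracy. For scalar-output networks of any depth, with ReLU or analytic activation, we determine which functions of the upper layers occur locally as landscapes: invariance under the symmetries of the network is the only restriction. Finally, up to a rational summand, every real algebraic number is the optimal loss of two ReLU units on rational data. Hence the known analytical form for one hidden unit has no extension to two.
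\end{abstract}

\section{Introduction}

The behavior of a training algorithm depends on the critical points of the loss function and on the landscape around them. For linear networks with the square loss, these are well understood. The critical points are built from eigenvectors of a data matrix, and every local minimum is global \citep{BH,Kaw}. For nonlinear networks, most of our knowledge consists of examples of bad behavior and of guarantees under assumptions on the data or the width.

\citet{ZL} showed that the analytical forms for linear networks require no assumption on the data or the dimensions. This allowed them to treat ReLU networks with one hidden unit, and wider ones on those activation cones where all active units see the same samples. They proposed to extend the description to the full parameter space and to deep nonlinear networks, in order to understand the landscapes of such networks. Behind this proposal is an inverse problem: \emph{if the hidden and output layers are fixed and the data are arbitrary, which landscapes can occur?}

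One might expect a small network to have a short list of possible landscapes. On each activation cone, the loss of a shallow ReLU network is a polynomial of degree four that is convex in each layer. Moreover, the known constructions of prescribed geometry use networks that grow with the complexity of the target.

This paper shows that there is no such list. We prove universal approximation theorems in which the approximating object is the loss function, the hidden and output layers are fixed, and only the data vary. As in \citet{ZL}, the input dimension and the number of samples are unrestricted. In our constructions they grow with the target.

\subsection*{Our Contribution}

1) For ReLU networks with one hidden layer, at least $3n+3$ hidden units and at least two outputs, we realize every nonnegative smooth function of $n$ variables as the landscape, up to an arbitrarily small error in any number of derivatives (Theorem~\ref{thm:global}). The result is a normal form for the loss on a whole sublevel set of the full parameter space. It therefore prescribes all critical points below that level, with their values and indices. For polynomial systems, the set of global minimizers is realized exactly.

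2) For scalar-output networks of any depth and any widths with $d_1\ge2$, with ReLU or analytic activation, we give a necessary and sufficient condition for a function of the upper layers to be a limit of local landscapes near generic weights (Theorem~\ref{thm:local}). The function must be constant along the directions that the first layer can compensate. Each such function is approximated on an open set of data.

3) For the ReLU network with two hidden units and two outputs, we show that the optimal loss on rational data can be any real algebraic number, up to a rational summand (Theorem~\ref{thm:two}). Consequently, no finite formula in matrix arithmetic, pseudoinverses, singular value decompositions and radicals gives a global minimizer. With one hidden unit, or with one output, the optimal loss always has such a formula.

\subsection*{Related Work}

\textbf{Analytical forms of critical points:} The forms for linear networks are due to \citet{BH} and \citet{ZL}, and \citet{AMG} classified the critical points of deep linear networks to second order. For one hidden ReLU layer and one output, training splits into finitely many convex problems \citep{ABMM}.

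\textbf{Properties of critical points:} \citet{AHW} showed that a single neuron can have exponentially many local minima. We use their device of placing datasets on disjoint input coordinates. Spurious minima of ReLU networks appear in \citet{ZL}, \citet{SS} and many later works. Other results restrict the landscape inside an activation cone. With the hinge loss, differentiable local minima occur only where the loss is flat \citep{LvB}. Under mild overparameterization, most cones contain no bad differentiable local minimum \citep{KMTM}. These works do not determine the set of possible landscapes.

\textbf{Universality:} Two results are closest to ours. \citet{COPJ} showed that every low-dimensional pattern appears approximately on some \emph{slice} of the loss of a sufficiently large network. Their network grows with the pattern and the accuracy, and a critical point of a slice need not be a critical point of the loss. \citet{BHJMW}, following \citet{AKM} and in the tradition of \citet{Mnev}, encoded polynomial systems in the \emph{zero set} of the loss of a shallow ReLU network, and deduced that optimal weights can require arbitrary algebraic numbers. They need only two inputs, but their width grows with the system. We fix the width and control the loss function itself in all directions.

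We borrow from \citet{BHJMW} the idea that collinear samples can force the positions of the kinks while leaving a degree of freedom. Evaluating a polynomial by a triangular linear system is the idea behind the determinantal representations of \citet{Val}. Eliminating linear parameters is the variable projection of \citet{GP}. Galois groups were used to exclude closed forms in optimization by \citet{Baj}.

\textbf{Notation:} We write $|\cdot|$ for the Euclidean norm, $\BB_\rho$ for the closed ball of radius $\rho$ about $0$, $e_i$ for the standard basis vectors, and $s_+=\max\{s,0\}$. Smooth means $C^\infty$, and a smooth function on a compact set is one that extends smoothly to a neighborhood. For a set $\tau$ of hidden units, $D_\tau$ is the diagonal $0/1$ matrix that selects $\tau$.

\section{ReLU Networks with One Hidden Layer}

Let $\sigma(s)=s_+$. For data $X\in\RR^{d_0\times m}$, $Y\in\RR^{d_2\times m}$ and weights $W\in\RR^{d_1\times d_0}$, $A\in\RR^{d_2\times d_1}$, consider
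\[
\Lc(A,W):=\tfrac12\|A\sigma(WX)-Y\|_F^2 .
\]
Let $\Gamma$ be the group generated by the $d_1\times d_1$ permutation matrices and positive diagonal matrices. It acts by $(A,W)\mapsto(AG^{-1},GW)$ and preserves $\Lc$. Our main result describes $\Lc$ modulo this action.

\begin{thm}[Universality of the landscape]\label{thm:global}
Fix $n\ge1$, $d_1\ge3n+3$ and $d_2\ge2$. Let $F\ge0$ be smooth near a closed cube $Q\subset\RR^n$, and let $R>0$ satisfy $F>R$ on $\partial Q$. For every $r\in\mathbb N$ and $\epsilon\in(0,1)$, there are rational data $X,Y$ and a smooth function $\widetilde F$ on $Q$ with the following properties.
\begin{enumerate}[leftmargin=*,noitemsep]
\item $\|\widetilde F-F\|_{C^r(Q)}<\epsilon$, and $\widetilde F>R$ on $\partial Q$.
\item With $N=d_1(d_0+d_2-1)-n$, there is a $\Gamma$-equivariant diffeomorphism
\[
\Psi:\ \Gamma\times\big\{(t,v)\in Q\times\RR^N:\ \widetilde F(t)+\tfrac12|v|^2<R\big\}\ \longrightarrow\ \big\{(A,W):\ \Lc(A,W)<R\big\}
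\]
such that
\[
\Lc(\Psi(G,t,v))=\widetilde F(t)+\tfrac12|v|^2 .
\]
\item No entry of $WX$ vanishes on $\{\Lc<R\}$.
\end{enumerate}
If $F=\frac12|P|^2$ for a polynomial map $P$ with rational coefficients, one can also arrange that $(1-\epsilon)F\le\widetilde F\le F$. The same holds for real coefficients with real data.
\end{thm}

The image of $\Psi$ is the entire sublevel set. Thus, below the level $R$, there are no further minima in other cones or on their boundaries. For a coercive $F$, the level $R$ can be chosen as large as we like. The data depend on $R$, and we make no claim above this level. All inputs in the construction lie in an affine hyperplane that misses the origin, so the theorem also holds when the hidden units have biases.

The normal form transfers the critical points of $F$ to the network.

\begin{proposition}[Critical points and global minimizers]\label{prop:crit}
Fix $d_1\ge3n+3$ and $d_2\ge2$.
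\begin{enumerate}[leftmargin=*,noitemsep]
\item Let $F\ge0$ be a coercive Morse function on $\RR^n$ with finitely many critical points, let $R$ exceed its critical values, and let $\epsilon>0$. For suitable data, the $\Gamma$-orbits of critical points of $\Lc$ below $R$ correspond bijectively to the critical points of $F$. Corresponding points have the same index, and their values differ by less than $\epsilon$.
\item Let $V\subset\RR^n$ be a nonempty compact real algebraic set. For suitable data, the set of all global minimizers of $\Lc$ is $\Psi(\Gamma\times V\times\{0\})$.
\end{enumerate}
\end{proposition}

For instance, six hidden units can have any number of spurious minima, with values and barrier heights prescribed to any accuracy. With twelve hidden units, the global minimizers modulo $\Gamma$ can form any compact algebraic surface in $\RR^3$, of any degree and with its singularities.

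The requirements on the architecture are close to necessary. If $d_2=1$, nonzero output weights can be rescaled to $\pm1$, after which $\Lc$ is convex on each cone. In general, $\Lc$ is convex in $W$ on each cone, so a critical point inside a cone has index at most $d_1d_2$. For two outputs, the width must therefore grow linearly with $n$.

The proof uses the first layer as memory. One group of samples fixes all columns of $A$ except for $n$ slopes $t_1,\dots,t_n$, which remain free. Further samples impose linear equations on new columns of $W$, and these equations multiply a stored number by some $t_j$. Each multiplication costs two input coordinates and no hidden unit. The main step is to show that no other configuration of the units, bounded or unbounded, comes close to fitting the data.

\section{Deep Nonlinear Networks}

We now allow $\ell\ge2$ layers of arbitrary widths, with $k:=d_1\ge2$ and one output. The activation $\sigma$ is either ReLU, or a real analytic function on $\RR$ that is not a polynomial of degree at most two. The latter class contains tanh, sigmoid, softplus and GELU. Write $\theta=(A_2,\dots,A_\ell)$ for the upper layers, and let
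\[
g(\theta,h):=A_\ell\,\sigma(\cdots A_2\,\sigma(h)\cdots),\qquad
\Lc_D(\theta,W):=\tfrac12\sum_{s=1}^m\big(g(\theta,Wx_s)-y_s\big)^2 .
\]
The symbol $\nabla$ refers to $h\in\RR^k$. For ReLU, let $\Omega$ be the set of $(\theta,h)$ at which no preactivation vanishes, and let $\Theta$ be the set of $\theta$ with $g(\theta,e_i)\ne0$ for all $i$. The last condition says that each first-layer unit, firing alone, reaches the output. For analytic $\sigma$, let $\Omega$ and $\Theta$ be the whole spaces.

Some changes of $\theta$ can be compensated by a linear change of the first layer. They form the subspace
\[
N_\theta:=\big\{\xi:\ \text{for some }M\in\RR^{k\times k},\ \ \partial_\xi g(\theta,h)=\nabla g(\theta,h)^\top Mh\ \text{ whenever }(\theta,h)\in\Omega\big\}.
\]
We say that $\Lc_D$ has a \emph{valley} over a set $U$, with \emph{profile} $\Phi$ and radius $\rho$, if there is a smooth embedding $(\theta,v)\mapsto(\theta,W(\theta,v))$ of $U\times\BB_\rho$, with $\BB_\rho\subset\RR^{kd_0}$, along which all $(\theta,Wx_s)$ lie in $\Omega$ and
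\[
\Lc_D=c+\lambda\big(\Phi(\theta)+\tfrac12|v|^2\big)
\]
for constants $c$ and $\lambda>0$. The variable $v$ accounts for all of $W$. Hence the critical points of $\Lc_D$ inside a valley are exactly those of $\Phi$, with the same index and nullity.

\begin{thm}[Characterization of local landscapes]\label{thm:local}
Every $\theta_0$ in an open dense subset of $\Theta$ has a compact neighborhood $U$ such that the following are equivalent for a smooth function $F$ on $U$.
\begin{enumerate}[leftmargin=*,noitemsep]
\item For every $\theta\in U$, the differential $dF(\theta)$ vanishes on $N_\theta$.
\item For all $r\in\mathbb N$ and $\epsilon,\rho>0$, there are $d_0,m$ and a nonempty open set of data for which $\Lc_D$ has a valley over $U$ of radius $\rho$ whose profile satisfies $\|\Phi-F\|_{C^r(U)}<\epsilon$.
\end{enumerate}
\end{thm}

Unlike Theorem~\ref{thm:global}, this result is local in the parameters. On the other hand, it involves all degrees of freedom of the upper layers, and its conclusion cannot be avoided by assuming generic data. The neighborhood $U$ does not depend on $F$.

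\begin{example}\normalfont
Let $g=\sum_i\theta_i\tanh(h_i)$ with all $\theta_i\ne0$. Taking mixed derivatives in the definition of $N_\theta$ shows that $M$ is diagonal, and letting $h=se_i$ with $s\to\infty$ gives $\xi=0$. So near generic output weights, every smooth function of them is a limit of profiles.
\end{example}

\begin{example}\normalfont
For ReLU and generic $\theta\in\Theta$, the region where only the $i$-th first-layer unit is active shows that $M$ is diagonal. Hence $N_\theta$ is spanned by the rescalings of the columns of $A_2$ and the directions along which $g$ is stationary. Take two hidden layers of width two, near $A_2=\left(\begin{smallmatrix}2&-1\\-1&2\end{smallmatrix}\right)$ and $A_3=(1,1)$. Both rows of $C=\mathrm{diag}(A_3)A_2$ occur as gradients of $g$. So every smooth function of the two ratios $C_{21}/C_{11}$ and $C_{22}/C_{12}$ satisfies item 1.
\end{example}

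The proof rests on a cancellation. The optimal values of a linear least-squares problem, summed over an orthonormal basis of label vectors, add up to a constant. Thus the negative of a profile is again a profile, up to a constant, and the profiles that we construct form a vector space. Its closure contains an algebra, to which the Weierstrass theorem applies.

\section{ReLU Networks with Two Hidden Units}

We return to $\Lc$. \citet{ZL} gave analytical forms for $d_1=1$, and the case $d_2=1$ reduces to convex problems. The smallest remaining network has $d_1=d_2=2$.

\begin{thm}[Optimal values]\label{thm:two}
Let $d_1=d_2=2$. For every real algebraic number $\omega$, there are rational data such that $\Lc$ attains its infimum and $\min\Lc-\omega\in\QQ$.
\end{thm}

To draw a conclusion about analytical forms, call a real number \emph{spectral} if it belongs to the smallest subfield of $\RR$ that is closed under real radicals and under taking eigenvalues of symmetric matrices. A matrix over this field has its pseudoinverse and a singular value decomposition over the same field. Hence any formula built from these operations, including those of \citet{ZL}, can be evaluated in spectral numbers when the data are rational.

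\begin{proposition}[Limit of analytical forms]\label{prop:spectral}
If $d_1=1$ or $d_2=1$, then $\min\Lc$ is spectral for all rational data. If $d_1=d_2=2$, there are rational data for which $\min\Lc$ is not spectral, and hence no global minimizer has only spectral entries.
\end{proposition}

Unsolvability by radicals would not suffice for this conclusion, since a singular value decomposition already solves equations of every degree. The obstruction is that it solves only equations all of whose roots are real.

\section*{Conclusion}

We studied which landscapes a network with fixed hidden and output layers can have as the data vary. A shallow ReLU network with $3n+3$ hidden units reproduces every landscape in $n$ variables on a whole sublevel set. At any depth, the local landscapes of a scalar-output network are restricted only by its symmetries. Analytical forms based on singular value decompositions fail at two ReLU units. A structure theory for nonlinear networks must therefore restrict the data, for example through their distribution or their size relative to the width. It remains open which landscapes occur when the input dimension is also fixed, and whether Theorem~\ref{thm:local} has a global version.

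\clearpage
\begin{center}\Large\textbf{Supplementary Materials}\end{center}

\section*{Proof of Theorem~\ref{thm:global}}

We first record a version of the Morse lemma with parameters, which is also used for Theorem~\ref{thm:local}.

\begin{lemma}\label{lem:morse}
Let $U$ be diffeomorphic to a closed cube and let $\rho>1$. Suppose that smooth functions $E_\nu$ on $U\times\BB_{\rho+1}$ converge with all derivatives to $F(t)+\frac12|w|^2$. For large $\nu$, the function $F_\nu(t):=\min_wE_\nu(t,w)$ is smooth, and $F_\nu\to F$ with all derivatives. Moreover, there is a smooth embedding $(t,v)\mapsto(t,w(t,v))$ of $U\times\BB_\rho$, whose image contains $U\times\BB_{\rho-1}$, along which $E_\nu=F_\nu(t)+\frac12|v|^2$.
\end{lemma}

\begin{proof}
For large $\nu$, the function $E_\nu(t,\cdot)$ is strongly convex and has an interior minimizer $w^*(t)$. By the implicit function theorem, $w^*$ is smooth and tends to $0$ with all derivatives. Taylor's formula gives $E_\nu=F_\nu+\frac12(w-w^*)^\top S(w-w^*)$, where
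\[
S(t,w)=2\int_0^1(1-s)\,\nabla_w^2E_\nu\big(t,w^*+s(w-w^*)\big)\,ds\ \longrightarrow\ I .
\]
The map $w\mapsto v:=S^{1/2}(w-w^*)$ tends to the identity in $C^1$, uniformly in $t$. It is therefore eventually an embedding of $\BB_{\rho+1}$ that covers $\BB_\rho$ and sends $\BB_{\rho-1}$ into $\BB_\rho$. Take its inverse.
\end{proof}

Choose a rational box $B$ that contains $Q$ in its interior, so close to $Q$ that $F>R$ on $B\setminus\operatorname{int}Q$. For small $\eta>0$, approximate $\sqrt{2(F+\eta)}$ in $C^r(B)$ by a rational polynomial. This reduces the theorem to the case $F=\frac12|P|^2$, where $P$ is a polynomial map with components $P_i$. Fix rational numbers
\[
1<p_1<p_1'<\dots<p_n<p_n'<t_1^-<t_1^+<\dots<t_n^-<t_n^+<q_1'<q_1<\dots<q_n'<q_n .
\]
After a rational affine change of variables, $B=\prod_j[t_j^-,t_j^+]$.

\paragraph{The output weights.} Let $a(s):=(1,s,0,\dots,0)^\top\in\RR^{d_2}$ be the vector of \emph{slope} $s$. For $t\in B$, the matrix $A(t)$ has the following columns.
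\begin{itemize}[leftmargin=*,noitemsep]
\item Units $1,2,3$ have the columns $e_1$, $e_2$, $e_1+e_2$.
\item For $j=1,\dots,n$, units $\mathsf p_j,\mathsf q_j,\mathsf f_j$ have the columns $a(p_j),a(q_j),a(t_j)$.
\item Any remaining units have columns $a(s)$ with distinct rational $s\in(0,1)$.
\end{itemize}
We call the units $\mathsf f_j$ \emph{free} and all others \emph{fixed}. Let $\Sc$ be the affine space of parameters in which the second entry of column $2$, and the first entry of every other column, equal $1$.

\paragraph{Samples that confine the output weights.} The \emph{lower partition} of the units consists of the pairs $\{\mathsf p_j,\mathsf f_j\}$ and singletons. The \emph{upper partition} consists of the pairs $\{\mathsf f_j,\mathsf q_j\}$ and singletons. Both have $b:=d_1-n$ blocks. Attach to each block two vectors
\[
(y',y''):=\begin{cases}(a,a)&\text{for a singleton with column }a,\\ (a(p_j'),a(t_j^-))&\text{for }\{\mathsf p_j,\mathsf f_j\},\\ (a(t_j^+),a(q_j'))&\text{for }\{\mathsf f_j,\mathsf q_j\}.\end{cases}
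\]
They have unique expansions $y'=\sum_i\kappa_i'a_i$ and $y''=\sum_i\kappa_i''a_i$ in the columns of $A(t)$ that belong to the block. The coefficients are smooth and nonnegative on $B$, satisfy $\kappa_i'+\kappa_i''>0$, and are all positive on $\operatorname{int}B$.

For each of the two partitions, and each numbering $c=0,\dots,b-1$ of its blocks, we create a \emph{track}. It has two input coordinates of its own. Its inputs $x_s$, for $s=-1,0,\dots,3b+1$, equal $(1,s)$ on these coordinates and $0$ elsewhere. Its labels are determined by $y_{-1}=y_0=0$ and by the second differences
\[
y_{s-1}-2y_s+y_{s+1}=\begin{cases}0&\text{if $3$ divides $s$},\\ y'\text{ of block }c&\text{if }s=3c+1,\\ y''\text{ of block }c&\text{if }s=3c+2,\end{cases}\qquad 0\le s\le3b .
\]
With output weights $A(t)$, the track is fitted exactly if unit $i$ of block $c$ has the preactivation
\begin{equation}\label{eq:track}
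\kappa_i'(s-3c-1)+\kappa_i''(s-3c-2).
\end{equation}
Indeed, the activation then vanishes for $s\le3c+1$, and its second differences are $\kappa_i'$ at $3c+1$, $\kappa_i''$ at $3c+2$, and $0$ elsewhere.

At $s=3$ exactly the first block is active, and at $s=3b$ all units are active. No preactivation vanishes at these two samples, for any $t\in B$. So if $\tau$ is a single fixed unit, a pair $\{\mathsf p_j,\mathsf f_j\}$, or the set of all units, we can select a sample $(x_\tau,y_\tau)$ whose active set is $\tau$.

\paragraph{Samples that compute $P$.} We add further input coordinates and denote the corresponding block of $W$ by $Z$. An \emph{instruction} is an equation $A(t)D_\tau Zz=\alpha$, with $\tau$ as above and constant rational vectors $z,\alpha$.

\begin{lemma}\label{lem:program}
There is a finite list of instructions whose vectors $z$ span the new coordinates and which has a unique solution $Z(t)$ for every $t\in B$. This solution is polynomial in $t$, and there are vectors $z^i$ with $(Z(t)z^i)_1=P_i(t)$. The $z^i$ are rational if $P$ is.
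\end{lemma}

\begin{proof}
We create the columns of $Z$ one at a time. For a new column $\zeta$, an instruction can set the entry of a fixed unit equal to a constant, or to the same entry of an earlier column. It can also impose $\zeta_{\mathsf p_j}=\zeta_{\mathsf f_j}=0$, or $A(t)\zeta=0$. Let the first column be $e_1$.

Suppose that some column has first entry $\phi(t)$. Define $\zeta$ by requiring that $\zeta_1=\phi$, that $A(t)\zeta=0$, and that $\zeta$ vanish outside $\{1,2,\mathsf f_j\}$. The unique solution has $\zeta_{\mathsf f_j}=-\phi$ and $\zeta_2=t_j\phi$. Then define $\zeta'$ by requiring that $\zeta_2'=\zeta_2$, that $A(t)\zeta'=0$, and that $\zeta'$ vanish outside $\{1,2,3\}$. The unique solution has $\zeta_1'=t_j\phi$. In this way every monomial of $P$ becomes the first entry of a column. Let $z^i$ list the coefficients of $P_i$.
\end{proof}

Let $W(t)$ consist of the weights in \eqref{eq:track} and of $Z(t)$, and put $\gamma(t):=(A(t),W(t))\in\Sc$. By compactness, there is a rational $\delta>0$ such that $W(t)(x_\tau\pm\delta z)$ has the same signs as $W(t)x_\tau$, for all $t\in B$, all $\tau$, and all vectors $z$ and $z^i$ in Lemma~\ref{lem:program}. For each instruction, add the two samples $(x_\tau\pm\delta z,\ y_\tau\pm\delta\alpha)$. Let $\Lc_0$ be the loss on all samples introduced so far. Then $\Lc_0(\gamma(t))=0$ for $t\in B$. The next lemma is the converse.

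\begin{lemma}\label{lem:rigid}
Every sequence of parameters with $\Lc_0\to0$ has a subsequence that, after applying elements of $\Gamma$, lies in $\Sc$ and converges to $\gamma(t)$ for some $t\in B$. Moreover, for $t\in B$, the only zero of $\Lc_0(A(t),\cdot)$ is $W(t)$.
\end{lemma}

\begin{proof}
\emph{Step 1: counting units.} On a track, the preactivation of a unit is an affine function of $s$. If it equals $\beta(s-s^*)$, the second difference of the activation at $s$ is $|\beta|(1-|s-s^*|)_+$. If it is constant, the second difference is zero. Say that a unit \emph{serves} block $c$ if its column is nonzero, $\beta\ne0$, and $s^*\in(3c,3c+3)$.

A unit serves at most one block of each track. The cone generated by the columns that serve a block contains vectors converging to its $y'$ and $y''$. So, far enough along the sequence, a singleton needs at least one unit and a pair needs at least two. The block sizes add up to $d_1$. Hence each block is served by exactly as many units as it has elements, and no column is zero. Rescale the columns to unit length. Pass to a subsequence along which the columns converge and the units serving each block do not change.

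\emph{Step 2: the limiting directions.} A unit that serves a singleton converges to the direction of that singleton. The two columns that serve a pair span a plane converging to $\mathrm{span}(e_1,e_2)$, and they bound a sector of opening less than $\pi$. Let $\phi'<\phi''$ be the polar angles of $y',y''$. Then one limit, which we call \emph{low}, has angle in $[\phi''-\pi,\phi']$. The other, which we call \emph{high}, has angle in $[\phi'',\phi'+\pi]$.

Every fixed unit is a singleton on some track. The multiset of limiting directions therefore consists of the $d_1-n$ distinct fixed directions and a multiset $\Uc$ of $n$ further directions. On a lower track, the pairs use the slopes $p_1,\dots,p_n$ together with $\Uc$. No $p_i$ can be high, so the high members are exactly $\Uc$. On an upper track no $q_i$ can be low, so the low members are exactly $\Uc$. Thus the angle of each element of $\Uc$ lies, modulo $2\pi$, in both
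\[
[\arctan t_1^-,\ \arctan p_n'+\pi]\quad\text{and}\quad[\arctan q_1'-\pi,\ \arctan t_n^+].
\]
Since $p_n'<q_1'$, it lies in $[\arctan t_1^-,\arctan t_n^+]$.

Let $t_1\le\dots\le t_n$ be the slopes in $\Uc$. The lower pairs $j,\dots,n$ show that $t_j\ge t_j^-$, and the upper pairs $1,\dots,j$ show that $t_j\le t_j^+$. So $t\in B$. After permuting and rescaling, the sequence lies in $\Sc$ and $A\to A(t)$.

The lower pair $j$ has low slope at most $p_j'$ and high slope at least $t_j^-$. Induction upward in $j$ shows that its low member is $\mathsf p_j$, and induction downward shows that its high member is $\mathsf f_j$. The upper pairs are treated in the same way. Hence every unit serves its own block on every track.

\emph{Step 3: the first layer is bounded.} Eventually the first two entries of every column have sum at least $\frac12$. The outputs on the samples are bounded, so all activations are bounded. On a track, $s^*\in(0,3b)$, so one of the samples $s=-1$ and $s=3b+1$ has activation at least $|\beta|$. This bounds the weights on the tracks. For an instruction, both $Wx_\tau\pm\delta Zz$ are bounded above, so $Zz$ is bounded. These vectors $z$ span, and thus $W$ is bounded. A subsequence converges to some $W$ with $\Lc_0(A(t),W)=0$.

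\emph{Step 4: uniqueness.} Let $\Lc_0(A(t),W)=0$. By Steps 1 and 2 for the constant sequence, every unit serves its own block. A nonnegative combination of the columns of $A(t)$ vanishes only if all coefficients do. So for a unit of block $c$, the zero second differences at $3c$ and $3c+3$ give $s^*\in[3c+1,3c+2]$, and $y_0=0$ gives $\beta>0$. Its preactivation therefore has the form \eqref{eq:track} with some nonnegative coefficients. The second differences at $3c+1$ and $3c+2$ determine these coefficients.

For an instruction, the labels at $x_\tau-\delta z$, $x_\tau$, $x_\tau+\delta z$ have second difference zero. By convexity of $\sigma$ and the same property of the columns, every activation is affine on this segment. The preactivations at $x_\tau$ are nonzero, so the units of $\tau$ act linearly on the segment and the others are off. Hence $A(t)D_\tau Zz=\alpha$, and Lemma~\ref{lem:program} gives $Z=Z(t)$.
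\end{proof}

\paragraph{Nondegeneracy.} Use coordinates $(t,u)$ on $\Sc$, where $t_j$ is the second entry of column $\mathsf f_j$ and $u\in\RR^N$ lists the other variable entries. Write $\gamma(t)=(t,u(t))$. For $t\in Q$ no preactivation vanishes at $\gamma(t)$, so $\Lc_0$ is smooth nearby. We claim that $H(t):=\nabla_u^2\Lc_0(\gamma(t))$ is positive definite.

The residuals vanish at $\gamma(t)$, so $H(t)$ is positive semidefinite, and a vector $(\dot A,\dot W)$ in its kernel annihilates the first derivative of every residual. Near $\gamma(t)$, the second difference of the output at $3c+1$ is $\sum_i\kappa_ia_i$, summed over block $c$, with smooth $\kappa_i>0$. For a singleton we get $\dot\kappa_ia_i+\kappa_i\dot a_i=0$, and the normalization in $\Sc$ gives $\dot a_i=0$. For a free unit, the first two entries of $\dot a_i$ vanish by the choice of coordinates, and the remaining entries vanish by the equation of its pair. So $\dot A=0$. For fixed $A$ the residuals are locally affine in $W$. Hence $\Lc_0(A(t),W(t)+s\dot W)=0$ for small $s$, and Lemma~\ref{lem:rigid} gives $\dot W=0$.

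\paragraph{The normal form.} Let $\Lc_1$ be the loss on the samples $(x_{\{1\}}+\delta z^i,\ y_{\{1\}})$. At $\gamma(t)$ their residuals are $\delta P_i(t)e_1$, so $\Lc_1(\gamma(t))=\delta^2F(t)$. The final data consist of these samples and $\nu^2$ copies of the earlier ones, with all labels divided by $\delta$. After the substitution $W\mapsto W/\delta$, the loss is
\[
E_\nu=\delta^{-2}\big(\nu^2\Lc_0+\Lc_1\big).
\]
Put $\rho:=2\sqrt R+1$ and $u=u(t)+\delta\nu^{-1}H(t)^{-1/2}w$. As $\nu\to\infty$, Taylor's formula gives $E_\nu\to F(t)+\frac12|w|^2$ with all derivatives on $Q\times\BB_{\rho+1}$, and no preactivation vanishes on this set. Moreover,
\begin{equation}\label{eq:growth}
\delta^{-2}\nu^2\Lc_0\ge\tfrac14|w|^2
\end{equation}
whenever $t\in Q$ and $|u-u(t)|$ is below a constant that does not depend on $\nu$. Apply Lemma~\ref{lem:morse} and let $\widetilde F:=F_\nu$.

For large $\nu$, every point with $E_\nu<R$ is $\Gamma$-equivalent to a point of $\Sc$ with $t\in Q$ and $|w|\le\rho-1$. Suppose otherwise, and take counterexamples with $\nu\to\infty$. They satisfy $\Lc_0\to0$, so by Lemma~\ref{lem:rigid} we may assume that they converge in $\Sc$ to some $\gamma(t^*)$. Continuity of $\Lc_1$ gives $F(t^*)\le R$, so $t^*\in\operatorname{int}Q$. Then \eqref{eq:growth} gives $|w|\le2\sqrt R$ eventually, a contradiction.

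The action map from $\Gamma\times\Sc$ to the parameter space is a local diffeomorphism. It is injective over a small neighborhood of $\gamma(B)$, since there the directions of different columns range over disjoint sets. Composing it with the embedding of Lemma~\ref{lem:morse} gives $\Psi$. This proves items 1--3.

Finally, $\widetilde F(t)\le E_\nu(t,0)=F(t)$. The residual vector of $\Lc_1$, divided by $\delta$, differs from its value at $w=0$ by at most $C|w|/\nu$ for a constant $C$. Together with \eqref{eq:growth}, this gives
\[
E_\nu\ge\tfrac14|w|^2+(1-\epsilon)F-\frac{C^2|w|^2}{2\epsilon\nu^2}\ge(1-\epsilon)F
\]
for large $\nu$. \qed

\section*{Proof of Proposition~\ref{prop:crit}}

For item 1, choose $Q$ with $\{F\le R\}$ in its interior, and take $r=2$. A sufficiently small $C^2$ perturbation of $F$ on $Q$ has exactly one critical point near each critical point of $F$, with the same index, and no others. The claim follows from the normal form.

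For item 2, write $V=\{P=0\}$, choose $Q$ with $V$ in its interior, and take $0<R<\min_{\partial Q}\frac12|P|^2$. By the last assertion of Theorem~\ref{thm:global}, the zero set of $\widetilde F$ is $V$. \qed

\section*{Proof of Theorem~\ref{thm:local}}

We first show that item 2 implies item 1. At $v=0$ in a valley we have $\nabla_W\Lc_D=0$. If $\xi\in N_\theta$ has the matrix $M$, then at this point
\[
\lambda\,\partial_\xi\Phi=\sum_s\big(g(\theta,Wx_s)-y_s\big)\nabla g(\theta,Wx_s)^\top MWx_s=\langle\nabla_W\Lc_D,MW\rangle=0 .
\]
Now take $r=1$ and let $\epsilon\to0$. The rest of the proof constructs $U$ and establishes the converse.

\begin{lemma}\label{lem:generic}
The following hold for all $\theta_0$ in an open dense subset of $\Theta$. Here $h$ ranges over the points with $(\theta_0,h)\in\Omega$.
\begin{enumerate}[label=(\alph*),leftmargin=*,noitemsep]
\item There are $k+1$ nonzero points such that any $k$ of their gradients $\nabla g$ are linearly independent.
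\item The matrices $\nabla g(\theta_0,h)h^\top$ span $\RR^{k\times k}$.
\item For analytic $\sigma$, there is a \emph{curved} point, meaning that $\nabla g\ne0$ and the form $\nabla^2g$ is nondegenerate on $(\nabla g)^\perp$. For ReLU, $\nabla g(\theta_0,h)=0$ implies that $g$ vanishes near $(\theta_0,h)$.
\item $\dim N_\theta$ is constant near $\theta_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\sigma$ be analytic. For fixed points $h$, each of (a)--(c) is the nonvanishing of an analytic function of $\theta$; for (c) it is the bordered Hessian determinant. So it suffices to check them at one $\theta$. Let the first row of $A_2$ consist of ones, let the $(1,1)$ entry of each later matrix be one, and let all other weights be zero. Then $g=\psi(\sum_i\sigma(h_i))$ with $\psi$ analytic and nonconstant.

On a dense open set, $\nabla g$ is a nonzero multiple of $(\sigma'(h_i))_i$. The latter vectors fill a set with nonempty interior, which gives (a). If $\nabla g^\top Mh\equiv0$, then $\sum_i\sigma'(h_i)(Mh)_i\equiv0$. Differentiating in $h_i$ and $h_j$ for $i\ne j$ gives $\sigma''(h_i)M_{ij}+\sigma''(h_j)M_{ji}\equiv0$. Since $\sigma''$ is nonconstant, $M$ is diagonal, and restriction to the axes gives $M=0$. This proves (b). At $h=(s,\dots,s)$ with generic $s$, the Hessian on $(\nabla g)^\perp$ is a nonzero multiple of the identity. This proves (c).

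Now let $\sigma$ be ReLU. Once each unit is declared on or off, the entries of $\nabla g$ and the preactivations at $h=e_i$ become polynomials in $\theta$. There are finitely many such polynomials. Take $\theta_0\in\Theta$ outside the zero sets of those that are not identically zero. This gives (c).

Since $g(\theta_0,e_i)\ne0$, every hidden layer has an active unit at $e_i$. So the preactivations after the first layer are nonzero polynomials, and they do not vanish at $\theta_0$. Thus all points near $e_i$ with nonzero coordinates are admissible. If their other coordinates are negative, the gradient is $g(\theta_0,e_i)e_i$. If these coordinates are positive, the gradient has no zero entry. This gives (a). Each gradient is attained on an open set of $h$, so (b) follows.

In both cases, (b) shows that $N_\theta$ is isomorphic to the space of pairs $(\xi,M)$ in its definition. This space is cut out by linear equations that depend continuously on $\theta$ and persist under small changes of $\theta$, because $\Omega$ is open. Its dimension is therefore upper semicontinuous, and hence locally constant on an open dense set.
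\end{proof}

\paragraph{Anchors.} Fix such a $\theta_0$. An \emph{anchor system} consists of a matrix $H_0\in\RR^{k\times p}$ and inputs $u_1,\dots,u_{kp}\in\RR^p$ such that $(\theta_0,H_0u_j)\in\Omega$ and the matrices $\nabla g(\theta_0,H_0u_j)u_j^\top$ form a basis of $\RR^{k\times p}$. Its labels are $y_j:=g(\theta_0,H_0u_j)$. By the inverse function theorem, the equations
\begin{equation}\label{eq:anchor}
g(\theta,Hu_j)=y_j+\eta_j\qquad(1\le j\le kp)
\end{equation}
have a smooth solution $H(\theta,\eta)$ near $(\theta_0,0)$, and $(\theta,\eta)$ are local coordinates for $(\theta,H)$. Put $b_j(\theta):=\nabla g(\theta,H(\theta,0)u_j)$.

Two systems can be joined on disjoint input coordinates, and this leaves their functions $b_j$ unchanged. By (b), every admissible $h\ne0$ with nonzero gradient is an input of a system with $H_0=I$. So there are systems whose first $k+1$ points $H_0u_j$ are those in (a). Fix one. For any enlargement of it, let $c(\theta)$ list the coordinates of all $b_j(\theta)$ in the basis $b_1(\theta),\dots,b_k(\theta)$.

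\begin{lemma}\label{lem:coords}
For a suitable enlargement, there is a list $t=(t_1,\dots,t_n)$ of entries of $c$ whose differentials are independent and satisfy $\ker dt(\theta)=N_\theta$ near $\theta_0$.
\end{lemma}

\begin{proof}
A dot denotes the derivative in a direction $\xi$, with $\eta=0$. If $\xi\in N_\theta$ has the matrix $M$, then $\dot H=-MH$ solves the linearization of \eqref{eq:anchor}. Differentiating the identity $\partial_\xi g=\nabla g^\top Mh$ in $h$ then gives $\dot b_j=M^\top b_j$ for all $j$. Hence $N_\theta\subset\ker dc(\theta)$ near $\theta_0$.

Choose the enlargement so that $\ker dc(\theta_0)$ has the least possible dimension, and let $\xi$ be in this kernel. By minimality, $\xi$ stays in the kernel under further enlargement. So there is one matrix $M$ such that, at $\theta_0$,
\begin{equation}\label{eq:common}
\dot b_j=M^\top b_j\quad\text{for every anchor of every system.}
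\end{equation}
We show that $\xi\in N_{\theta_0}$. For ReLU, $g(\theta,h)=b_j(\theta)^\top h$ near an anchor. Thus \eqref{eq:common} gives $\partial_\xi g=\nabla g^\top Mh$ wherever $\nabla g\ne0$, and (c) covers the other points.

For analytic $\sigma$, take a system with $H_0=I$, let $M':=-\dot H$, and put
\[
\phi(h):=\partial_\xi g(\theta_0,h)-\nabla g(\theta_0,h)^\top M'h .
\]
Suppose that $\phi\not\equiv0$. By analyticity, there are points $h^1,\dots,h^k$ with independent gradients such that $h^1$ is curved and $\phi(h^2)\ne0$. For $\mu\in\{1,2\}$, form the system with $H_0=[I,0]\in\RR^{k\times(k+1)}$, the old inputs $(u_j,0)$, and the new inputs $(h^i,\mu_i)$, where $\mu_2=\mu$ and all other $\mu_i=1$. It is an anchor system because the gradients at the $h^i$ are independent. The linearization of \eqref{eq:anchor} gives $\dot H=[-M',f_\mu]$, where
\[
\mu_i\,\nabla g(\theta_0,h^i)^\top f_\mu=-\phi(h^i)\qquad(1\le i\le k).
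\]
So $f_1-f_2$ is nonzero and orthogonal to $\nabla g(\theta_0,h^1)$. The derivatives $\dot b$ at the anchor $(h^1,1)$ in the two systems differ by $\nabla^2g(\theta_0,h^1)(f_1-f_2)$. This is nonzero because $h^1$ is curved, which contradicts \eqref{eq:common}. Hence $\phi\equiv0$.

Thus $\ker dc(\theta_0)=N_{\theta_0}$. Choose entries $t$ of $c$ whose differentials at $\theta_0$ are independent and have this common kernel. Near $\theta_0$ we have $N_\theta\subset\ker dt(\theta)$, and the dimensions agree by (d).
\end{proof}

Fix this system, and define
\[
\Sigma:=\sum_jb_jb_j^\top,\qquad\Pi_{ij}:=b_i^\top\Sigma^{-1}b_j .
\]
Extend $t$ to a coordinate system, and let $U$ be a closed coordinate cube about $\theta_0$. Take $U$ so small that the preceding statements hold on it, $b_1,\dots,b_k$ stay independent, and the entries of $\Pi$ that are nonzero at $\theta_0$ stay nonzero. If $F$ satisfies item 1, then $F$ is a smooth function of $t$. The coordinates of $b_j$ solve the invertible linear system with matrix $(\Pi_{il})_{i,l\le k}$ and right side $(\Pi_{ij})_{i\le k}$. Hence $F$ is a smooth function of $\Pi$.

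\paragraph{Least-squares problems.} A finite list of triples $(j_s,z_s,\alpha_s)$, with vectors $z_s$ and scalars $\alpha_s$, defines the function
\begin{equation}\label{eq:ls}
\theta\longmapsto\min_Z\sum_s\big(b_{j_s}(\theta)^\top Zz_s-\alpha_s\big)^2=|\alpha|^2-\alpha^\top\Pc(\theta)\alpha .
\end{equation}
Here $T(\theta)$ is the matrix with rows $(z_s\otimes b_{j_s}(\theta))^\top$, which we require to have full column rank on $U$, and $\Pc:=T(T^\top T)^{-1}T^\top$. Let $\Vc$ be the set of all functions \eqref{eq:ls} plus constants.

\begin{lemma}\label{lem:dense}
Every smooth function of $\Pi$ lies in the closure of $\Vc$ in $C^r(U)$.
\end{lemma}

\begin{proof}
Joining lists on disjoint coordinates adds their functions, and scaling $\alpha$ gives positive multiples. The sum of \eqref{eq:ls} over an orthonormal basis of vectors $\alpha$ is constant, since $\Tr\,\Pc$ is constant. Any unit vector belongs to such a basis. Therefore $\Vc$ is closed under negation and is a vector space. By polarization, it contains every entry of every $\Pc$.

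Call a product $\Pi_{1j_1}\Pi_{j_1j_2}\cdots\Pi_{j_q1}$ a \emph{loop}; for $q=0$ this is $\Pi_{11}$. Let $e_0,\dots,e_q$ be the standard basis of $\RR^{q+1}$, and let $f_s:=e_{s-1}+e_s$. Take the rows $e_s\otimes b_j$ for all $s$ and $j$, and the rows $\sqrt\kappa\,f_s\otimes b_{j_s}$ for $1\le s\le q$. Then
\[
T^\top T=I\otimes\Sigma+\kappa\sum_{s=1}^qf_sf_s^\top\otimes b_{j_s}b_{j_s}^\top .
\]
Expand the inverse in powers of $\kappa$. A term that connects $e_0$ with $e_q$ needs at least $q$ factors from the sum. With exactly $q$ factors, it must use $s=1,\dots,q$ in this order. So the entry of $\Pc$ between the rows $e_0\otimes b_1$ and $e_q\otimes b_1$ is
\[
(-\kappa)^q\,\Pi_{1j_1}\cdots\Pi_{j_q1}+O(\kappa^{q+1})\qquad\text{in }C^r(U).
\]
Dividing by $(-\kappa)^q$ and letting $\kappa\to0$ shows that every loop lies in the closure of $\Vc$. A product of loops is a loop.

The graph with the edges $\{i,j\}$ for which $\Pi_{ij}(\theta_0)\ne0$ is connected. Otherwise the nonzero vectors $b_j(\theta_0)$ would lie in two complementary proper subspaces. Each subspace would contain at most as many of the $k+1$ vectors in (a) as its dimension, which is impossible.

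Let $\pi_j$ be the product of the entries of $\Pi$ along a path from $1$ to $j$, with $\pi_1:=\Pi_{11}$. It has a constant nonzero sign on $U$. Both $\pi_j^2$ and $\pi_i\Pi_{ij}\pi_j$ are loops, so $\Pi$ is a smooth function of finitely many loops. If $F$ is a smooth function of $\Pi$, the same is then true of $F/\Pi_{11}$. By the Weierstrass theorem in $C^r$, the function $F/\Pi_{11}$ is a limit of polynomials in loops. Multiplying by $\Pi_{11}$ expresses $F$ as a limit of linear combinations of loops.
\end{proof}

\paragraph{The data.} Choose a list whose function $\Phi_0$ in \eqref{eq:ls} is within $\epsilon/2$ of $F$ plus a constant. Write $W=[H,Z]$. Take the samples $((u_j,0),\,y_j)$ for all anchors, and the two samples
\[
\big((u_{j_s},\pm\delta z_s),\ y_{j_s}\pm\delta\alpha_s\big)
\]
for each triple. Substitute $H=H(\theta,\delta\eta)$. The residual of anchor $j$ is $\delta\eta_j$. The other residuals are smooth in $(\theta,\eta,Z,\delta)$ for small $\delta$ and vanish at $\delta=0$. Their derivatives in $\delta$ at $0$ are $\eta_{j_s}\pm(b_{j_s}^\top Zz_s-\alpha_s)$. Let $m_j$ be the number of triples with $j_s=j$. The cross terms of each pair cancel, so as $\delta\to0$,
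\[
\delta^{-2}\Lc_D\ \longrightarrow\ \tfrac12\sum_j(1+2m_j)\eta_j^2+\sum_s\big(b_{j_s}(\theta)^\top Zz_s-\alpha_s\big)^2
\]
with all derivatives, for $\theta\in U$ and bounded $(\eta,Z)$. On such a set, all samples stay in $\Omega$ for small $\delta$.

The limit is quadratic in $(\eta,Z)$ with positive definite Hessian. An affine change of these variables, depending smoothly on $\theta$, turns it into $\Phi_0(\theta)+\frac12|w|^2$. Lemma~\ref{lem:morse} now gives, for small $\delta$, a valley of radius $\rho+2$. Its profile is within $\epsilon$ of $F$ once the constant is moved into $c$. On this compact valley the loss depends smoothly on the data. A second application of Lemma~\ref{lem:morse} gives the required valley for all sufficiently close data. \qed

\section*{Proof of Theorem~\ref{thm:two}}

We may assume that $A$ has unit columns $a_1,a_2$, since a zero column can be replaced by a unit column with zero incoming weights. Let $K$ be the cone that they generate, let $\Pc_K$ be the nearest-point projection onto $K$, and put $S(A):=\inf_W2\Lc(A,W)$. The function $S$ is nonnegative and symmetric in the two columns. The infimum is attained when $A$ is invertible, because the matrices $\sigma(WX)$ form a finite union of polyhedral cones. Write
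\[
a_1=(\cos s_1,\sin s_1),\qquad a_2=(-\cos s_2,\sin s_2),\qquad x:=(a_1^\top a_2)^2=\cos^2(s_1+s_2).
\]
Fix a small $\beta>0$ with $\tan\beta\in\QQ$, and define
\[
\Rc:=\{|s_1|,|s_2|<2\beta,\ s_1+s_2>0\},\qquad\Rc':=\{\beta/4\le s_1,s_2<2\beta\}.
\]
Call a function \emph{attainable} on a set if it agrees there, up to a rational constant, with $S$ for some rational data. Joining datasets on disjoint input coordinates adds their functions $S$, and dividing the labels by an integer $q$ divides $S$ by $q^2$. So attainable functions are closed under sums and positive rational multiples.

\emph{Step 1: functions of one column.} One sample with input $1$ and label $y$ gives $S=\dist^2(y,K)$. Let $y_1:=(1,-2)$ and $y_2:=(-1,-2)$. On $\Rc$ we have $\Pc_Ky_i=(y_i^\top a_i)a_i\ne0$ and
\begin{equation}\label{eq:normal}
a_{3-i}^\top(\Pc_Ky_i-y_i)=(\sin s_i+2\cos s_i)\sin(s_1+s_2)>0 .
\end{equation}
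In particular, $-(y_i^\top a_i)^2$ is attainable on $\Rc$.

Next take the inputs $1$ and $-1$ with labels $y$ and $y'$. Each unit is active on at most one of them, so
\[
S=|y|^2+|y'|^2-\max\big\{(y^\top a_1)_+^2+(y'^\top a_2)_+^2,\ \ (y^\top a_2)_+^2+(y'^\top a_1)_+^2,\ \ |\Pc_Ky|^2,\ \ |\Pc_Ky'|^2\big\}.
\]
For $y=(2,1)$ and $y'=(-2,1)$, the first entry is close to $8$ on $\Rc$ and the others are at most $5$. Since $y\perp y_1$ and $y'\perp y_2$, we get $S=\sum_i(y_i^\top a_i)^2$. Hence each $+(y_i^\top a_i)^2$ is attainable on $\Rc$ as well.

For any rational $y$, take $y'=qy_2$ with a large integer $q$. The first entry is again the maximum. After cancelling $q^2(y_2^\top a_2)^2$, we find that $-(y^\top a_1)_+^2$ is attainable on $\Rc$. Let $\kappa:=\frac12\tan\beta$, add the cases $y=(-\kappa,1)$ and $y=(1,\kappa)$, and treat $a_2$ symmetrically. This shows that
\[
B_1:=\sum_{i=1}^2(\kappa\cos s_i-\sin s_i)_+^2
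\]
is attainable on $\Rc$. It has a positive lower bound on $\Rc\setminus\Rc'$, since $\tan(\beta/4)<\kappa$.

The function $B_2:=\sum_\pm\dist^2((\pm1,\tan\beta),K)$ equals $S$ for suitable data at every $A$. If $B_2$ is small, then $K$ contains vectors with polar angles in $(0,2\beta)$ and in $(\pi-2\beta,\pi)$. Then $K$ is a sector of opening less than $\pi$ that contains both, so $A\in\Rc$ up to the order of the columns. Hence $B_2$ has a positive lower bound at all other $A$. Both $B_1$ and $B_2$ vanish on the square $\arctan\kappa\le s_1,s_2\le\beta$, on which $x$ fills an interval $J$ of positive length.

\emph{Step 2: functions of the angle.} Fix an integer $\mu\ge1$. Let $y_0:=(0,1)$, $D_0:=I$, $D_i:=e_ie_i^\top$ for $i=1,2$, and $(\mu_0,\mu_1,\mu_2):=(1,\mu,\mu)$. Given $\alpha=(\alpha_0,\alpha_1,\alpha_2)\in(\QQ^2)^3$, take the six samples
\[
\big((e_{j+1},\pm\delta\mu_j),\ y_j\pm\delta\alpha_j\big)\in\RR^4\times\RR^2,\qquad j=0,1,2 .
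\]
Write $W=[h_0,h_1,h_2,\zeta]$. If $\sigma$ is replaced by $D_j$ on the $j$-th pair, the sum of squared residuals becomes
\begin{equation}\label{eq:gated}
2\sum_j|AD_jh_j-y_j|^2+2\delta^2|T\zeta-\alpha|^2,
\end{equation}
where $T\in\RR^{6\times2}$ stacks the matrices $\mu_jAD_j$. With $\Pc:=T(T^\top T)^{-1}T^\top$, the minimum of \eqref{eq:gated} for $A\in\Rc'$ is
\[
S^*=2\sum_j\dist^2(y_j,K)+2\delta^2\big(|\alpha|^2-\alpha^\top\Pc\alpha\big).
\]

We claim that $S=S^*$ on $\Rc'$ for small rational $\delta$. All estimates below are uniform on the compact closure of $\Rc'$. At a minimizer of \eqref{eq:gated}, the entries of $h_j$ selected by $D_j$ are positive, and we may set the others to $-1$. For small $\delta$, the ReLU network then has the assumed activation pattern. So $S\le S^*$.

Conversely, suppose that $2\Lc(A,W)\le S^*$. For a sample with label $y$ and activation vector $h\ge0$,
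\[
|Ah-y|^2\ge\dist^2(y,K)+|Ah-\Pc_Ky|^2 .
\]
Summing over the samples and using the convexity of $\dist^2(\cdot,K)$ gives $\sum|Ah-\Pc_Ky|^2\le2\delta^2|\alpha|^2$. Hence, on the $j$-th pair, $h=A^{-1}\Pc_Ky_j+O(\delta)$. The units selected by $D_j$ are therefore active. For $j=1,2$, the other unit has activation $O(\delta)$, and by \eqref{eq:normal}, setting this activation to zero does not increase the squared residual. So $2\Lc(A,W)$ is at least \eqref{eq:gated}, which is at least $S^*$. This proves the claim.

On $\Rc'$ we have $y_0\in K$, and Step 1 cancels the terms $\dist^2(y_i,K)=5-(y_i^\top a_i)^2$. Thus $-\alpha^\top\Pc\alpha$ is attainable on $\Rc'$. Since $T^\top T=A^\top A+\mu^2I$, the last four diagonal entries of $\Pc$ have the sum
\[
\mu^2\,\Tr\big[(A^\top A+\mu^2I)^{-1}\big]=\frac{2\mu^2(1+\mu^2)}{(1+\mu^2)^2-x},
\]
and the first two sum to $2$ minus this. So both functions $\pm1/((1+\mu^2)^2-x)$ are attainable on $\Rc'$. Let $\Delta(x):=\prod_{\mu=1}^{2d}((1+\mu^2)^2-x)$. By partial fractions, $p(x)/\Delta(x)$ is attainable on $\Rc'$ for every rational polynomial $p$ of degree at most $2d$.

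\emph{Step 3: prescribing the minimum.} Choose $x_0\in J$ of the form $q\omega+q'$ with $q'\in\QQ$. Take the integer $q$ so large that distinct conjugates of $x_0$ differ by more than $1$. Let $f$ be the minimal polynomial of $x_0$, and let $d$ be its degree. Then $x_0$ is the only root of $f$ in $[0,1]$.

On rational polynomials of degree less than $2d$, the map $p\mapsto(p(x_0),p'(x_0))\in\QQ(\omega)^2$ is injective, and hence bijective. So we can choose $p$ such that $p-2\omega\Delta$ has a double zero at $x_0$. For a large integer $C$, the attainable function $\Phi:=(p+Cf^2)/\Delta$ then satisfies $\Phi\ge2\omega$ on $[0,1]$, with equality at $x_0$.

Take data with $S=\Phi+c_0$ on $\Rc'$, and data with $S=B_1+c_1$ on $\Rc$, where $c_0,c_1\in\QQ$. Join the first dataset with $N_1$ copies of the second and $N_2$ copies of the data for $B_2$. On $\Rc'$, the resulting $S$ has the minimum $2\omega+c_0+N_1c_1$, attained on the square where $x=x_0$. Each dataset contributes a nonnegative amount at every $A$. So $S$ exceeds this minimum on $\Rc\setminus\Rc'$ when $N_1$ is large. It then does so outside $\Rc$ and its image under the exchange of columns when $N_2$ is large. Therefore $\min\Lc=\omega+\frac12(c_0+N_1c_1)$. \qed

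\section*{Proof of Proposition~\ref{prop:spectral}}

Let $d_2=1$. We may take all output weights in $\{\pm1\}$, so the vectors of network outputs form a finite union of rational polyhedral cones. The nearest point to $Y$ in such a cone is the orthogonal projection of $Y$ onto the span of a face. Hence $\min\Lc$ is rational.

Let $d_1=1$. The minimum is attained, since we may take $|A|=1$ and the vectors $\sigma(WX)$ form a closed set. At a minimizer, restrict $W$ to the rational subspace on which the vanishing preactivations remain zero. If this subspace is zero, the minimum is rational. Otherwise, in a rational basis of it, $\Lc$ is locally a rational constant plus the loss of a linear network with rational data $X',Y'$. By Proposition 1 of \citet{ZL}, twice any critical value of that loss equals $\Tr(Y'Y'^\top)$ minus a sum of eigenvalues of the rational symmetric matrix $Y'X'^\dagger X'Y'^\top$. So $\min\Lc$ is spectral.

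For $d_1=d_2=2$, by Theorem~\ref{thm:two} it suffices to find a real algebraic number that is not spectral. The polynomial $f=x^5-4x+2$ is irreducible over $\QQ$ and has exactly three real roots. Its Galois group is therefore $S_5$, and complex conjugation acts as a transposition. Every spectral number lies in a finite tower of real fields over $\QQ$, in which each step $E\subset E'$ adjoins either a real radical or all eigenvalues of a symmetric matrix over $E$.

Suppose that the Galois group of $f$ over $E$ is $S_5$. The group over $E'$ contains the transposition, because $E'$ is real. In an eigenvalue step, $E'/E$ is Galois, so this group is normal in $S_5$ and equals $S_5$. In a radical step, $E'$ lies in a solvable Galois extension of $E$, so the group contains $A_5$ and again equals $S_5$. Thus $f$ stays irreducible throughout the tower, and none of its real roots is spectral. \qed

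\end{document}
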